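# Spectral compressive sensing without frequency separation: exact maximum likelihood and the Cramér–Rao bound above a signal-to-noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of a sum of $K$ damped or undamped exponentials of odd length $N$ from $M$ samples in white Gaussian noise, with $K$ and the noise level $\sigma$ known. The data are either complete or drawn at random from a law that is uniform except for at least $CK\log^5N$ samples weighted toward the ends of the record. The only assumption on the signal is that the $K$th singular value of its square Hankel matrix exceeds $C\sigma NM^{-1/2}K^{3/2}\log N$. Poles may cluster or coincide, and no incoherence parameter or condition number appears. We prove that, with high probability, the maximum likelihood estimate over signals of order at most $K$ is unique, and a sequence of semidefinite programs converges to it linearly from a computable starting point. Its error equals a Gaussian vector with exactly the Cramér–Rao covariance, plus an explicit remainder that is negligible well above the threshold. The main tool is a curvature bound for low-rank Hankel matrices that is linear in $K$ and uniform over all pole configurations.

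**Index Terms**—Spectral compressive sensing, maximum likelihood, Cramér–Rao bound, low-rank Hankel matrix completion.

## I. INTRODUCTION

A spectrally sparse signal has the form
$$x_t^\star=\sum_{k=1}^K s_kz_k^t,\qquad z_k=e^{i2\pi f_k-r_k},\qquad t=0,\dots,N-1. \tag{1}$$
We want to estimate it from a few noisy entries. The standard benchmark is the Cramér–Rao bound (CRB), and the standard estimator is maximum likelihood (ML). For a fixed signal, ML attains the CRB as the noise vanishes, but it breaks down below a threshold [1]. Its objective is also nonconvex, with many critical points [2]. This raises two questions. At what noise level does ML attain the CRB, and can it be computed at that level?

Guarantees for incomplete data mostly concern rates. Atomic norm minimization [3] requires separated frequencies. Hankel nuclear norm minimization [4] and projected gradient descent [5] require incoherence. Our starting point is the analysis of vanilla gradient descent (VGD) by Wu, Yang and Xu [6]. They replace the constrained fitting problem by a penalized one, and state an error bound for incoherent signals that grows with the condition number. The recent result [7] dispenses with separation for Gaussian measurements, but it still depends on the condition number.

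For complete data and separated frequencies, atomic norm methods are nearly minimax [8] and match the CRB up to a logarithm [9]. Ostrovskii [10] obtains the minimax rate up to logarithms with no separation. Worst-case rates for clustered poles appear in [11], with constants depending on $K$. Newton-type methods for structured low-rank approximation converge locally [12], and a convex relaxation is exact for sufficiently small noise [13]. In both cases the admissible neighborhood depends on the instance. We know of no earlier result that computes the ML estimate and proves its efficiency at an explicit noise level, uniformly over pole configurations.

### Our Contributions

Firstly, we answer both questions under one condition on the $K$th Hankel singular value (Theorem 1). The result covers complete data and a nearly uniform random sampling law. For an arbitrary sampling set with nondegenerate Fisher information, we prove a local version (Theorem 2).

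Secondly, we bound the curvature of the set of signals of order $K$ (Theorem 3). The natural proof would use the Vandermonde parametrization, whose conditioning is unbounded. Our proof uses a majorization lemma for trigonometric polynomials and never locates the poles.

Thirdly, the same lemma supplies an exact penalty for the rank constraint, namely an atomic norm from which the current signal subspace has been removed. This penalty yields the algorithm.

### Notations and Organization

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. The closed Euclidean ball is $B(x,\delta)$. The letters $C,c$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. Throughout,
$$N=2n-1\ge 4K+1,\qquad M\le N,\qquad p=M/N .$$

Section II sets up the model and Section III states the results. Section IV derives Theorems 1 and 2 from three propositions. Section V proves the key lemmas and Theorem 3, and Section VI concludes. The propositions are proved in the Appendices.

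## II. PRELIMINARIES

### A. Signals of order $K$

Let $\mathcal P_j$ be the polynomials of degree less than $j$, identified with their coefficient vectors. A signal $u\in\mathbb C^N$ acts on $\mathcal P_N$ by $u[F]=\sum_tu_tF_t$. Its Hankel matrix $\mathcal Hu=(u_{i+j})_{0\le i,j<n}$ satisfies $G^T(\mathcal Hu)G'=u[GG']$.

For $0\ne q\in\mathcal P_{K+1}$, put
$$X_q=\{x:\ x[q\mathcal P_{N-K}]=0\},\qquad T_q=\{u:\ u[q^2\mathcal P_{N-2K}]=0\},\qquad V_q=q\mathcal P_{n-K}.$$
Then $X_q\subset T_q$, with dimensions $K$ and $2K$. Also $V_q\subset\ker\mathcal Hx$ for $x\in X_q$.

The signals of order at most $K$ form the closed set $\Sigma_K=\bigcup_qX_q$. It is the closure of the sums (1) with arbitrary $z_k\in\mathbb C$, so it includes repeated poles. Clearly $\Sigma_K-\Sigma_K\subset\Sigma_{2K}$ and $T_q\subset\Sigma_{2K}$. If $x\in X_q$ has Hankel rank $K$, then $T_x:=T_q$ is the tangent space at $x$; see [14] and Lemma 3. For distinct nonzero poles it is spanned by the sequences $z_k^t$ and $tz_k^t$.

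The atomic norm $\|u\|_{\mathcal A}$ is the least total variation of a complex measure $\omega$ on the unit circle $\mathbb T$ with $u_t=\int z^td\omega$. It satisfies $\max_t|u_t|\le\|u\|_{\mathcal A}$.

Let $\omega_u$ be the measure $|\sum_tu_te^{-it\theta}|^2d\theta/2\pi$. Parseval's identity gives
$$\|(\mathcal Hu)G\|^2\le\int|G|^2d\omega_u,\qquad \omega_u(\mathbb T)=\|u\|^2,\qquad \|\mathcal Hu\|\le\sqrt N\|u\|. \tag{2}$$

### B. Observations and the CRB

We observe
$$b=Sx^\star+\varepsilon,\qquad Su=(u_{t_1},\dots,u_{t_M}).$$
The $\varepsilon_i$ are independent $\mathcal{CN}(0,\sigma^2)$ variables, independent of the indices. The global theorem covers two sampling models.

**(S1)** Complete data: $M=N$ and $S=I$. We set $\pi_t=1/N$.

**(S2)** The indices are independent with law
$$\pi_t=\frac{1-\eta}{N}+\eta\,\frac{d_t^{-1}}{\sum_ld_l^{-1}},\qquad d_t=\min(t+1,N-t),$$
where $0<\eta\le1/2$ and $\eta M\ge CK\log^5N$ for a sufficiently large $C$.

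Some emphasis on the ends is needed if arbitrary damping is allowed, because a strongly damped signal lives on its first few entries.

Assume $x^\star\in\Sigma_K$ and $\sigma_K:=\sigma_K(\mathcal Hx^\star)>0$. Let $U$ be an orthonormal basis of $T_\star:=T_{x^\star}$. With amplitudes, frequencies and damping factors all unknown, the CRB for the signal is [15]
$$\Gamma=\sigma^2U(U^HS^HSU)^{-1}U^H .$$
An oracle that knows $T_\star$ attains this bound, with error
$$g=U(SU)^\dagger\varepsilon\sim\mathcal{CN}(0,\Gamma)\quad\text{given the indices.} \tag{3}$$

## III. OUR ALGORITHM AND MAIN RESULTS

### A. Objective function and algorithm

The ML problem is
$$\min_{x\in\Sigma_K}\|Sx-b\|^2. \tag{4}$$
For $y\in\mathbb C^N$, let $V_y$ be the span of the last $n-K$ right singular vectors of $\mathcal Hy$. Define the seminorm
$$\rho_y(u)=\min\Big\{\omega(\mathbb T):\ \omega\ge0,\ \ |u[G^2]|\le\int|G|^2d\omega\ \text{ for all }G\in V_y\Big\}.$$
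Let $B$ be an orthonormal basis of $V_y$. By polarization and the Carathéodory–Toeplitz theorem, $\rho_y(u)$ is the minimum of $W_{00}$ over Toeplitz matrices $W\succeq0$ such that
$$\begin{bmatrix}B^HWB&(B^T(\mathcal Hu)B)^H\\ B^T(\mathcal Hu)B&\overline{B^HWB}\end{bmatrix}\succeq0 .$$
This is a compression of the Hankel–Toeplitz matrix used in [16].

For the initialization, let $\mathcal L$ consist of $n$ and the powers $1,2,4,\dots$ below $n$. Write $\mathcal H_Lu=(u_{i+j})_{0\le i,j<L}$, let $\check u$ be the reversal of $u$, and set
$$\nu(u)=\sum_{L\in\mathcal L}L^{-1/2}\big(\|\mathcal H_Lu\|_*+\|\mathcal H_L\check u\|_*\big),\qquad D=\operatorname{diag}\big((M\pi_{t_i})^{-1/2}\big).$$

---

**Algorithm 1** Deflated atomic norm iteration

**Parameters:** $\lambda=C_1\sigma\sqrt{(\log N)/p}$, $\ \delta_0=C_2\sigma\sqrt{K/p}\,\log N$, $\ \tau=4C_3Kp\sqrt N\delta_0$.

**Initialization:** Let $y^0$ minimize $\|D(Su-b)\|^2+\lambda\nu(u)$ to additive accuracy $\lambda^2$.

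**For** $j=0,1,\dots$: Put $\delta_j=2^{-j}\delta_0$. Let $y^{j+1}$ minimize
$$\|Su-b\|^2+\tau\rho_{y^j}(u)\quad\text{over }u\in B(y^j,\delta_j)$$
to additive accuracy $p\delta_j^2/200$.

---

Each step takes one singular value decomposition and one semidefinite program of size $O(N)$. In real arithmetic, with the decomposition as a primitive, $J$ steps take time polynomial in $N$, $J$ and $\log(2+\|b\|/\sigma)$.

### B. Comparison with VGD

Define the dimensionless noise level
$$\vartheta=\frac{\sigma}{\sigma_K}\cdot\frac{N}{\sqrt M}.$$
For square Hankel matrices, the theorem stated in [6] requires $M\gtrsim\mu^2\kappa^{11}K^2\log^2N$ and $\vartheta\lesssim(\mu\kappa^{11}K\log N)^{-1/2}$. Here $\mu$ is the incoherence parameter and $\kappa$ is the condition number.

Our conditions contain neither parameter, and our conclusion identifies the distribution of the error. In exchange, the noise condition has higher powers of $K$ and $\log N$, the global result uses (S1) or (S2) in place of uniform sampling, and each iteration costs much more than a gradient step.

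### C. Main results

**Theorem 1.** *Let $x^\star\in\Sigma_K$ with $\sigma_K>0$, let the sampling follow (S1) or (S2), and suppose*
$$\vartheta\,K^{3/2}\log N\le c_0 \tag{5}$$
*for a small absolute constant $c_0$. With probability at least $1-N^{-2}$, the following statements hold.*

*(i) Problem (4) has a unique global minimizer $\hat x$, and Algorithm 1 satisfies $\|y^j-\hat x\|\le2^{-j}\delta_0$ for every $j\ge0$.*

*(ii) With $g$ as in (3) and $\Delta=\vartheta K^2\log N$,*
$$\hat x-x^\star=g+h+u,\qquad h\in T_\star,\quad\|Sh\|\le C\sigma\Delta,\quad\|u\|_{\mathcal A}\le\frac{C\sigma\Delta}{\sqrt M}. \tag{6}$$

**Remark 1.** (1) Since $\mathbb E\|Sg\|^2=2K\sigma^2$, the expansion gives
$$\frac{\|S(\hat x-x^\star-g)\|}{(\mathbb E\|Sg\|^2)^{1/2}}\le C\vartheta K^{3/2}\log N .$$
The error is therefore asymptotically equivalent to the oracle error whenever the left side of (5) tends to zero. The order $K$ may grow with $N$.

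(2) Every $h\in T_\star$ satisfies $|h_t|\le\sqrt{\Gamma_{tt}}\,\|Sh\|/\sigma$. Thus, at all observed and unobserved indices simultaneously,
$$|\hat x_t-x_t^\star-g_t|\le C\Delta\big(\sqrt{\Gamma_{tt}}+\sigma/\sqrt M\big).$$
If at least one pole is undamped, then $\Gamma_{tt}\ge\sigma^2/M$. In that case every entry attains its own CRB in distribution as $\Delta\to0$ and $N\to\infty$.

(3) Separation, damping and dynamic range enter (5) only through $\sigma_K$. For separated undamped frequencies, (5) reads $M\min_k|s_k|^2/\sigma^2\gtrsim K^3\log^2N$.

(4) The factor $K^{3/2}\log N$ is the most that could be removed from (5), since efficiency can fail at $\vartheta=1$. To see this, take (S1), $K=1$ and a constant signal with $\vartheta=1$, so that $\|x^\star\|\le2\sigma$. The norm of an ML estimate is at least the modulus of every unitary DFT coefficient of $b$. Hence $\|\hat x-x^\star\|^2\gtrsim\sigma^2\log N$ with probability tending to one, whereas $\operatorname{tr}\Gamma=2\sigma^2$.

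The next result applies to any sampling pattern, but only locally.

**Theorem 2.** *Let $x^\star\in\Sigma_K$ with $\sigma_K>0$. Fix any indices for which $\|\Gamma\|\le4\sigma^2/p$, and any $\delta_0$ with*
$$C\sigma\sqrt{K(\log N)/p}\ \le\ \delta_0\ \le\ \frac{c_1\sigma_K}{K\sqrt N},$$
*where $C$ is large and $c_1$ is small. With probability at least $1-N^{-2}$, problem (4) restricted to $B(x^\star,\delta_0)$ has a unique minimizer $\hat x$, and it satisfies (6). The loop of Algorithm 1, run with this $\delta_0$ from any $y^0\in B(x^\star,\delta_0/2)$, satisfies $\|y^j-\hat x\|\le2^{-j}\delta_0$.*

The geometric fact behind both theorems is deterministic, and it needs no closeness assumption.

**Theorem 3.** *Let $x\in X_q$, and let $x'\in\Sigma_K$ have Hankel rank $K$. Then*
$$\operatorname{dist}_{\mathcal A}(x'-x,\,T_q)\le CK\,\frac{\|x'-x\|^2}{\sigma_K(\mathcal Hx')}. \tag{7}$$

## IV. PROOF OF THEOREMS 1 AND 2

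Let $\mathcal B=B(x^\star,\sigma_K/(8\sqrt N))$. The first proposition says that $\rho_y$ is small on $\Sigma_K$ and controls the distance to nearby tangent spaces.

**Proposition 1.** *For $x\in\Sigma_K\cap\mathcal B$, $y\in\mathcal B$ and $u\in\mathbb C^N$,*
$$\rho_y(x)\le5\|y-x\|^2/\sigma_K, \tag{8}$$
$$\operatorname{dist}_{\mathcal A}(u,T_x)\le C_3K\big(\rho_y(u)+\|u\|\,\|y-x\|/\sigma_K\big). \tag{9}$$

The second is the only place where the sampling law is used.

**Proposition 2.** *Under (S1) or (S2), with probability at least $1-2N^{-3}$,*
$$\|Su\|\ge\tfrac12\sqrt p\,\|u\|\quad\text{for all }u\in\Sigma_{2K}, \tag{10}$$
*and $\|y^0-x^\star\|\le C\sigma\sqrt{K/p}\,\log N$.*

The third is deterministic.

**Proposition 3.** *Suppose that $\|Sh\|\ge\frac12\sqrt p\|h\|$ on $T_\star$, that*
$$|\langle\varepsilon,Su\rangle|\le\gamma\|Su\|\quad\text{for all }u\in\Sigma_{2K}, \tag{11}$$
*and that $12\gamma/\sqrt p\le\delta_0\le c_1\sigma_K/(K\sqrt N)$. Then (4) has a unique minimizer $\hat x$ over $\Sigma_K\cap B(x^\star,\delta_0)$. From any $y^0\in B(x^\star,\delta_0/2)$, the iterates satisfy $\|y^j-\hat x\|\le\delta_j$. Moreover, $\hat x-x^\star=g+h+u$ with $h\in T_\star$ and*
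$$\|Sh\|+\sqrt M\|u\|_{\mathcal A}\le\frac{CK\gamma^2\sqrt M}{p\,\sigma_K}. \tag{12}$$

*Proof of Theorem 2.* The bound on $\Gamma$ is equivalent to the first hypothesis of Proposition 3. Lemma 4 gives (11) with $\gamma=C\sigma\sqrt{K\log N}$. For this $\gamma$, the right side of (12) is $C\sigma\Delta$. ∎

*Proof of Theorem 1.* The events of Proposition 2 and Lemma 4 hold together with probability at least $1-4N^{-3}\ge1-N^{-2}$. For large $C_2$, we have $\delta_0\ge12\gamma/\sqrt p$ and $\|y^0-x^\star\|\le\delta_0/2$. Condition (5) gives $\delta_0\le c_1\sigma_K/(K\sqrt N)$. Thus Proposition 3 applies.

It remains to check that $\hat x$ is the only global minimizer. Suppose $x\in\Sigma_K$ fits $b$ at least as well as $x^\star$. Expanding the square and using (11) gives
$$\|S(x-x^\star)\|\le2\gamma. \tag{13}$$
By (10), $\|x-x^\star\|\le4\gamma/\sqrt p<\delta_0$. So no point outside the ball competes with $\hat x$. ∎

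## V. KEY LEMMAS

Put $d=n-1$ and $m=d-K$, so that $m\ge K$. Let $\mathcal T_m$ denote the real trigonometric polynomials of degree at most $m$. Fix $0\ne q\in\mathcal P_{K+1}$ and put $Q(\theta)=|q(e^{i\theta})|^2$.

We use the Bernstein–Szegő inequality [17]: every $F\in\mathcal T_d$ satisfies $(F')^2+d^2F^2\le d^2\|F\|_\infty^2$.

**Lemma 1.** *If $a\in\mathcal T_m$ and $\|Qa\|_\infty\le1$, then some $\phi\in\mathcal T_m$ satisfies $\phi\ge|a|$ and $\|Q\phi\|_\infty\le1524K$.*

The point is that the majorant has the same degree as $a$, and the constant does not depend on the weight.

*Proof.* **Step 1: a polynomial with regularly spaced extrema.** Minimize $\|Q\chi\|_\infty$ over $\chi\in\cos m\theta+\mathcal T_{m-1}$, and rescale the minimizer so that $\|Q\chi\|_\infty=1$. Then $\chi$ changes sign $2m$ times around the set where $|Q\chi|=1$. Otherwise an element of $\mathcal T_{m-1}$ would have the sign of $\chi$ on that set, and subtracting a small multiple of it would decrease the norm.

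We obtain increasing points $\alpha_j$, with $\alpha_{j+2m}=\alpha_j+2\pi$, at which $Q\chi=(-1)^j$. The Bernstein–Szegő inequality gives $\alpha_{j+1}-\alpha_j\ge\pi/d$. The $2m=2d-2K$ gaps in a period sum to $2\pi$, so
$$\alpha_{j+2K}-\alpha_j\le2\pi-(2m-2K)\pi/d=4K\pi/d. \tag{14}$$

**Step 2: reduction to polynomials with real zeros.** Let $f$ be either of $f_\pm=2\chi\pm a$. Since $|a|\le(|f_+|+|f_-|)/2$, it suffices to majorize $|f|$.

We have $\|Qf\|_\infty\le3$, hence $\|(Qf)'\|_\infty\le3d$. Also $(-1)^j(Qf)(\alpha_j)\ge1$. Therefore $f$ has exactly $2m$ simple zeros per period, one zero $\beta_j$ in each $(\alpha_j,\alpha_{j+1})$. On the arc $A_j=(\beta_{j-1},\beta_j)$ its sign is $(-1)^j$. This arc contains the interval $I_j$ of radius $1/(3d)$ about $\alpha_j$.

**Step 3: the majorant.** Define
$$\psi(\theta)=\sum_{j=1}^{2m}(-1)^{j+1}\cot\frac{\theta-\beta_j}2 .$$
Its poles are zeros of $f$, so $f\psi\in\mathcal T_m$. For $\theta\in A_j$, pairing consecutive terms gives
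$$\psi(\theta)=(-1)^j\sum_{l-j\text{ odd}}\int_{A_l}\frac{ds}{2\sin^2((\theta-s)/2)}, \tag{15}$$
where the sum runs over one period. In particular, $f\psi\ge0$.

Let $r$ be the distance from $\theta$ to the nearest zero of $f$. Then (15) gives $|\psi(\theta)|\le2\cot(r/2)\le4/r$, while $|Qf(\theta)|\le3dr$. Hence
$$\|Qf\psi\|_\infty\le12d.$$

For a lower bound on $|\psi|$, keep in (15) only the $K$ intervals $I_{j+1},I_{j+3},\dots,I_{j+2K-1}$. Since $\theta>\alpha_{j-1}$, (14) places them within distance $13K/d$ of $\theta$. Thus
$$|\psi(\theta)|\ge K\cdot\frac2{3d}\cdot\frac{2d^2}{169K^2}\ge\frac d{127K}.$$
So $127Kf\psi/d$ majorizes $|f|$, and its product with $Q$ is at most $1524K$. Average the majorants of $|f_+|$ and $|f_-|$. ∎

The next lemma passes from the Hankel form on $V_q$ to the tangent space. This kind of duality between factorizations and symbols is familiar for truncated Toeplitz operators [18]. Lemma 1 makes it uniform in $q$.

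**Lemma 2.** *If $\omega\ge0$ and $|u[G^2]|\le\int|G|^2d\omega$ for all $G\in V_q$, then*
$$\operatorname{dist}_{\mathcal A}(u,T_q)\le3048K\,\omega(\mathbb T).$$

*Proof.* Let $0\le\phi\in\mathcal T_m$. By the Fejér–Riesz theorem, $\phi=|v|^2$ on $\mathbb T$ for some $v\in\mathcal P_{m+1}$. Put $v^*(z)=z^m\overline{v(1/\bar z)}$ and $G_\pm=q(v\pm v^*)\in V_q$. On $\mathbb T$,
$$G_+^2-G_-^2=4q^2z^m\phi,\qquad|G_+|^2+|G_-|^2=4Q\phi .$$
Therefore $|u[q^2z^m\phi]|\le\int Q\phi\,d\omega$.

For $a$ and $\phi$ as in Lemma 1, apply this bound to $(\phi+a)/2$ and $(\phi-a)/2$. It gives $|u[q^2z^ma]|\le1524K\omega(\mathbb T)$.

Every $F\in q^2\mathcal P_{N-2K}$ equals $q^2z^m(a_1+ia_2)$ with $a_l\in\mathcal T_m$ and $\|Qa_l\|_\infty\le\|F\|_\infty$. So $u$ has norm at most $3048K\omega(\mathbb T)$ on this subspace of $C(\mathbb T)$. By the Hahn–Banach theorem, a complex measure with at most that total variation agrees with $u$ on the subspace. Its moment sequence differs from $u$ by an element of $T_q$. ∎

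*Proof of Theorem 3.* Put $e=x'-x$ and $X=\mathcal Hx'$. For $G\in V_q$, we have $XG=(\mathcal He)G$. Since $X^T=X$,
$$e[G^2]=G^TXG=(XG)^TX^\dagger(XG). \tag{16}$$
By (2), $|e[G^2]|\le\sigma_K(X)^{-1}\int|G|^2d\omega_e$. Apply Lemma 2. ∎

**Lemma 3.** *If $x\in X_q$ has Hankel rank $K$, then $\ker\mathcal Hx=V_q$ and $q$ is unique up to scale. For each $h\in T_q$, $\operatorname{dist}(x+sh,\Sigma_K)=O(|s|^2)$ as $s\to0$ in $\mathbb C$.*

*Proof.* The kernel contains $V_q$ and has the same dimension. If $V_q=V_{q'}$, then $q$ and $q'$ divide each other, which proves uniqueness.

The functionals on $\mathcal P_{N-K}$ that vanish on $q\mathcal P_{N-2K}$ form a space of dimension $K$. The map $q'\mapsto x[q'\,\cdot\,]$ sends $\mathcal P_{K+1}$ into this space. Its kernel is $\mathbb Cq$, so it is onto.

Choose $q'$ with $x[q'\,\cdot\,]=-h[q\,\cdot\,]$. Then $(x+sh)[(q+sq')v]=s^2h[q'v]$ for all $v\in\mathcal P_{N-K}$. The equations defining $X_{q+sq'}$ have full rank at $s=0$, so $x+sh$ is within $O(|s|^2)$ of that space. ∎

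**Lemma 4.** *For any fixed indices, (11) holds with $\gamma=C\sigma\sqrt{K\log N}$ with probability at least $1-2N^{-3}$.*

*Proof.* We use Warren's bound, in the form that allows zero signs [19]: $l\ge v$ real polynomials of degree at most $N$ in $v$ variables have at most $(8eNl/v)^v$ sign patterns.

By continuity, it suffices to consider sums $u$ of $2K$ exponentials with $\|Su\|=1$. The $2M$ real coordinates of $Su$ are polynomials of degree at most $N$ in $8K$ real parameters. Compare each coordinate with the numbers $k/M$, $|k|\le M$. This produces at most $N^{CK}$ sign patterns, and vectors with the same pattern are within $\sqrt{2/M}$ of each other.

Choose one vector per pattern. A Gaussian union bound controls their correlations with $\varepsilon$ by $C\sigma\sqrt{K\log N}$. The discretization error is at most $\sqrt2\max_i|\varepsilon_i|\le C\sigma\sqrt{\log N}$. Each of these two bounds fails with probability at most $N^{-3}$. ∎

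## VI. CONCLUSION

Under (S1) or (S2), the single condition (5) makes maximum likelihood estimation of a spectrally sparse signal both tractable and statistically efficient, whatever the arrangement of its poles.

Several questions remain open. We do not know the best power of $K$ in (5), and a condition based on $\sigma_K$ can be conservative for strongly damped components. For purely uniform sampling we have only the local Theorem 2. Finally, our CRB concerns the signal vector in the model with unknown damping. The smaller bound for signals known to be undamped would require a further argument.

## APPENDIX A: PROOF OF PROPOSITION 1

Put $e=y-x$, $X=\mathcal Hx$, $Y=\mathcal Hy$, $E=\mathcal He$ and $s=7\sigma_K/8$. By (2) and Weyl's inequality,
$$\sigma_K(X),\,\sigma_K(Y)\ge s,\qquad\sigma_{K+1}(Y)\le\sigma_K/8,\qquad\|E\|\le\sqrt N\|e\|\le\sigma_K/4 .$$

**1) Proof of (8).** Let $P$ project onto the leading $K$ left singular vectors of $Y$. Then $\|(I-P)X\|\le3\sigma_K/8$. So every $v$ in the range of $X$ satisfies $\|(I-P)v\|\le\frac37\|v\|$, and hence $\|v\|\le2\|Pv\|$.

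For $G\in V_y$ we have $PXG=-PEG$, so $\|XG\|\le2\|EG\|$. The second identity in (16), together with (2), gives
$$|x[G^2]|\le\frac4s\int|G|^2d\omega_e .$$
This proves (8).

**2) Proof of (9).** Let $\omega$ attain $\rho_y(u)$. Split $G\in\ker X$ as $G_1+G_2$, with $G_1\in V_y$ and $G_2\perp V_y$. Then $s\|G_2\|\le\|YG\|=\|EG\|$, so
$$\|G_2\|^2\le s^{-2}\int|G|^2d\omega_e .$$
Write $u[G^2]=u[G_1^2]+2u[GG_2]-u[G_2^2]$. We may assume $u,e\neq0$, since otherwise (9) is immediate from Lemma 2. With $\beta=\|e\|/\|u\|$, the three terms satisfy
$$|u[G_1^2]|\le2\int|G|^2d\omega+2n\,\omega(\mathbb T)\|G_2\|^2,$$
$$2|u[GG_2]|\le2\|(\mathcal Hu)G\|\,\|G_2\|\le\frac1s\int|G|^2\,d(\beta\omega_u+\beta^{-1}\omega_e),$$
$$|u[G_2^2]|\le\sqrt N\|u\|\,\|G_2\|^2 .$$
Thus $|u[G^2]|\le\int|G|^2d\omega'$ on $\ker X$, for one positive measure $\omega'$ that does not depend on $G$. Since $\sqrt N\|e\|\le s/2$, its mass is at most $3\omega(\mathbb T)+3\|u\|\|e\|/s$. Lemmas 2 and 3 now give (9). ∎

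## APPENDIX B: PROOF OF PROPOSITION 2

This part adapts standard tools: nuclear norm regularization [20], the dyadic analysis of Hankel matrices [21], and variable-density sampling [22].

**1) A dictionary.** We construct a matrix $\Psi$ with $O(N)$ columns and three properties:

- Each column has norm at most $2$.
- $|\Psi_{tk}|^2\le4/d_t$.
- Every $u$ equals $\Psi a$ for some $a$ with $\|a\|_1\le\sqrt2\,\nu(u)$.

For $L\in\mathcal L$, let $L'$ be its predecessor, with $L'=0$ for $L=1$. For each $\zeta$ with $\zeta^{2L-1}=1$, put $v_\zeta=(\zeta^i)_{i<L}$ and
$$a_{L,\zeta}=\frac{v_\zeta^T(\mathcal H_Lu)v_\zeta}{L\sqrt{2L-1}},\qquad\Psi_{t,(L,\zeta)}=\frac{L\,\zeta^{-t}\,\mathbf 1_{\{L'\le t<L\}}}{(t+1)\sqrt{2L-1}} .$$
Fourier inversion gives $u_t=\sum_\zeta a_{L,\zeta}\Psi_{t,(L,\zeta)}$ for $L'\le t<L$. On this range $L/2\le t+1\le L$, which proves the two bounds on $\Psi$.

Since $\sum_\zeta v_\zeta v_\zeta^H=(2L-1)I$, the singular value decomposition and the Cauchy–Schwarz inequality give $\sum_\zeta|a_{L,\zeta}|\le\sqrt{2/L}\,\|\mathcal H_Lu\|_*$. This handles $t<n$. Reflect the construction for $t\ge n$, omitting the central entry.

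**2) A cone.** If $\operatorname{rank}X\le K$, then the usual tangent space decomposition gives
$$\|X+E\|_*\ge\|X\|_*+\|E\|_*-2\sqrt{2K}\|E\|_F .$$
A geometric sum gives $\sum_LL^{-1}\|\mathcal H_Lu\|_F^2\le C\|u\|^2$. Since $|\mathcal L|=O(\log N)$, there is $\Lambda=C\sqrt{K\log N}\ge1$ such that
$$\nu(x^\star+u)\ge\nu(x^\star)+\nu(u)-\Lambda\|u\|\quad\text{for all }u, \tag{17}$$
and $\nu(u)\le\Lambda\|u\|$ on $\Sigma_{2K}$. So $\Sigma_{2K}$ lies in the cone $\mathcal C=\{u:\nu(u)\le4\Lambda\|u\|\}$.

**3) Restricted isometry.** We use [22, Theorem 1.1], which states the following. Let $Z_1,\dots,Z_M$ be independent copies of $Z\in\mathbb C^l$, with $|Z_k|^2\le R$ for all $k$. Let $\mathcal E$ be a subset of $\{\|a\|_1\le\sqrt s\}$, and let $\delta$ be less than an absolute constant. If $M\ge CR\delta^{-2}s\log(el)\log^2(sR/\delta)$, then with probability at least $1-2e^{-\delta^2M/(sR)}$,
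$$\sup_{a\in\mathcal E}\Big|\frac1M\sum_i|\langle a,Z_i\rangle|^2-\mathbb E|\langle a,Z\rangle|^2\Big|\le C\delta\Big(1+\sup_{a\in\mathcal E}\mathbb E|\langle a,Z\rangle|^2\Big).$$

Take $Z$ to be the conjugate of row $t$ of $\Psi$ divided by $\sqrt{\pi_t}$, with $t\sim\pi$. Take $\mathcal E=\{\|a\|_1\le4\sqrt2\Lambda,\ \|\Psi a\|\le1\}$. Then $R=O(\eta^{-1}\log N)$ and $s=O(K\log N)$, so (S2) supplies the required sample size for a small constant $\delta$.

Write $A=DS$. With probability at least $1-N^{-3}$,
$$\|Au\|^2\ge\tfrac12\|u\|^2\ \text{ on }\mathcal C,\qquad\max_k\|A\Psi_{\cdot k}\|^2\le6. \tag{18}$$
Under (S1), $A=I$ and (18) is immediate. Since $\|D\|^2\le2/p$, (10) follows.

**4) The initial estimate.** Condition on indices satisfying (18). Each $\langle D\varepsilon,A\Psi_{\cdot k}\rangle$ is Gaussian with variance at most $12\sigma^2/p$. By step 1 and a union bound, with probability at least $1-N^{-3}$,
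$$|\langle D\varepsilon,Au\rangle|\le\lambda\nu(u)/4\quad\text{for all }u,$$
provided $C_1$ is large.

Put $e=y^0-x^\star$. Comparing objective values and using (17) gives
$$\|Ae\|^2+\tfrac12\lambda\nu(e)\le\lambda\Lambda\|e\|+\lambda^2 .$$
If $\|e\|\ge\lambda\Lambda$, the right side is at most $2\lambda\Lambda\|e\|$. Then $e\in\mathcal C$, and (18) gives $\|e\|\le4\lambda\Lambda$. In either case $\|e\|\le4\lambda\Lambda=C\sigma\sqrt{K/p}\log N$. ∎

## APPENDIX C: PROOF OF PROPOSITION 3

Choose $c_1$ small enough that $B(x^\star,2\delta_0)\subset\mathcal B$ and
$$\varpi:=C_3K\sqrt N\delta_0/\sigma_K\le10^{-4}.$$
We repeatedly use $\|u\|\le\sqrt N\|u\|_{\mathcal A}$ and $\|Su\|\le\sqrt M\|u\|_{\mathcal A}$.

**1) Localization.** Let $x\in\Sigma_K\cap B(x^\star,\delta_0)$, and let $v$ be either $x-x^\star$ or an element of $T_x$. In the first case use (7). In the second use (9), noting that $\rho_x(v)=0$. After decreasing $c_1$, we obtain $v=v_T+u$ with $v_T\in T_\star$ and $\sqrt N\|u\|_{\mathcal A}\le\|v\|/9$. Hence
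$$\|Sv\|\ge\Big(\frac12\cdot\frac89-\frac19\Big)\sqrt p\,\|v\|=\frac{\sqrt p}3\|v\|. \tag{19}$$

Let $\hat x$ be any minimizer over the compact set $\Sigma_K\cap B(x^\star,\delta_0)$. Put $e=\hat x-x^\star$ and $r=b-S\hat x=\varepsilon-Se$. As in (13), $\|Se\|\le2\gamma$. By (19),
$$\|e\|\le6\gamma/\sqrt p\le\delta_0/2 .$$
Thus $\hat x$ is interior to the ball, and Lemma 3 gives
$$\langle r,Sv\rangle=0\quad\text{for all }v\in T_{\hat x}. \tag{20}$$
Each atom $(e^{it\theta})_t$ lies in $\Sigma_{2K}$ and has sampled norm $\sqrt M$. So (11) also gives
$$|\langle r,Su\rangle|\le3\gamma\sqrt M\|u\|_{\mathcal A}\le p\sqrt N\delta_0\|u\|_{\mathcal A}\quad\text{for all }u. \tag{21}$$

**2) Contraction.** We have $\|y^0-\hat x\|\le\delta_0$. Suppose $y=y^j$ satisfies $\|y-\hat x\|\le\delta:=\delta_j$. Then $y\in\mathcal B$, and $\hat x$ is feasible for the next subproblem.

Put $v=y^{j+1}-\hat x$ and $R=\rho_y(y^{j+1})$, so that $\|v\|\le2\delta$. Proposition 1 gives $v=v_T+u$, with $v_T\in T_{\hat x}$ and
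$$\|u\|_{\mathcal A}\le C_3K(R+7\delta^2/\sigma_K). \tag{22}$$
Compare the objective values at $y^{j+1}$ and $\hat x$, using (8):
$$\|Sv\|^2+\tau R\le2\operatorname{Re}\langle r,Sv\rangle+5\tau\delta^2/\sigma_K+p\delta^2/200 .$$
By (20)–(22) and the choice of $\tau$, the first term on the right is at most $\frac\tau2(R+7\delta^2/\sigma_K)$. Since $\tau/\sigma_K=4p\varpi$,
$$\|Sv\|^2+\frac\tau2R\le\Big(36\varpi+\frac1{200}\Big)p\delta^2\le\frac{p\delta^2}{100}.$$
Substituting the resulting bound on $R$ into (22) gives $\sqrt N\|u\|_{\mathcal A}\le(\frac1{200}+7\varpi)\delta\le\delta/100$. Applying (19) to $v_T$, we conclude that
$$\|v\|\le\frac3{\sqrt p}\|Sv\|+4\sqrt N\|u\|_{\mathcal A}\le0.34\,\delta<\delta_{j+1}.$$
This completes the induction. The same sequence of iterates converges to every choice of $\hat x$, so the minimizer is unique.

**3) The expansion.** By Theorem 3, $e=e_T+u$, with $e_T\in T_\star$ and
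$$\|u\|_{\mathcal A}\le CK\|e\|^2/\sigma_K\le CK\gamma^2/(p\sigma_K).$$
Put $h=e_T-g\in T_\star$. The vector $\varepsilon-Sg$ is orthogonal to $ST_\star$, so
$$\|Sh\|^2=\langle Se_T-\varepsilon,Sh\rangle=-\langle r,Sh\rangle-\langle Su,Sh\rangle. \tag{23}$$
Apply (9) with $x=\hat x$ and $y=x^\star$. Since $\rho_{x^\star}(h)=0$,
$$\operatorname{dist}_{\mathcal A}(h,T_{\hat x})\le\frac{C_3K\|h\|\|e\|}{\sigma_K}\le\frac{CK\gamma\|Sh\|}{p\,\sigma_K}.$$
By (20) and (21), the first term on the right of (23) is at most $CK\gamma^2\sqrt M\|Sh\|/(p\sigma_K)$ in modulus. The bound on $\|u\|_{\mathcal A}$ gives the same estimate for the second term. This proves (12). ∎
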